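# Fixation of cooperation in a single history of a fluctuating environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise that occasionally reverses selection can turn the exponentially small fixation probability of cooperators into a power of the population size $N$. This power law is an average over environmental histories, whereas a population experiences only one. We determine the fixation probability in a given history, to leading exponential order, for two-strategy Moran-type processes in which cooperators lose on average but are favored in some environmental state. The environment is a finite Markov chain or a confined Ornstein-Uhlenbeck process, with any fixed correlation time. We prove that for almost every history the probability is a stretched exponential, $\exp(-N^{\beta+o(1)})$, with an explicit exponent $0<\beta<1$. Its logarithm is given asymptotically by an optimization over the date of the takeover, and it does not self-average: after rescaling it has a Weibull limit law. Conditioned on success, fixation occurs at a time of order $N^\beta$ that the history determines to leading order.

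---

The prospects of cooperation in a finite population are measured by the cooperation fixation probability (CFP), the chance that cooperators replace all defectors [1]. In the static prisoner's dilemma (PD), only demographic or intrinsic noise (IN) can bring this about, and the CFP is exponentially small in $N$ [2]. Assaf, Mobilia and Roberts [3] added extrinsic noise (EN) in the form of a fluctuating selection strength. From a semiclassical treatment of an auxiliary model with a reflecting boundary, they found that strong short-correlated EN makes the decay algebraic. Related power laws were later derived for deleterious mutants under switching selection [4,5], and proved for extinction times of epidemics [6].

These laws average over both kinds of noise. They therefore describe an ensemble in which each population has its own, independently drawn environment. Demes under a common climate, or replicate cultures in one incubator, share a single history. Their chance of success is the *quenched* CFP, in which only IN is averaged. Does EN still relieve the cooperation dilemma for them?

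Here we show that it does, but by a different law. The quenched CFP is neither exponential nor algebraic in $N$. We find its leading exponential order for almost every history, its limiting distribution across histories, and the date at which fixation occurs. No diffusion, weak-selection, white-noise or adiabatic approximation is made. Complete proofs are in the Supplemental Material (SM).

Consider $n$ cooperators and $N-n$ defectors, and put $x=n/N$. Given the history $\xi=(\xi_t)_{t\in\mathbb R}$, the number $n$ increases and decreases by one at the respective rates

$$Nx(1-x)\,\lambda(x,\xi_t),\qquad Nx(1-x)\,\mu(x,\xi_t).\tag{1}$$

The functions $\lambda,\mu$ are positive, continuous, and Lipschitz in $x\in[0,1]$ uniformly in the environmental state. The environment is stationary, with law $\mathbb P$. It is either an irreducible continuous-time Markov chain on a finite set, or an Ornstein-Uhlenbeck (OU) process reflected at the ends of a compact interval. With $g=\lambda-\mu$, we assume throughout that

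$$\mathbb E\Big[\max_x g(x,\xi_0)\Big]<0,\tag{2a}$$

$$\min_x g(x,\xi_*)>0\quad\text{for some state }\xi_*.\tag{2b}$$

Thus defection dominates on average, but selection is sometimes reversed.

The PD of Ref. [3] has benefit $b$, cost $0<c<b$ and selection strength $s=s_0+\xi$. Its fitnesses are $f_{\mathsf C}=1+s(bx-c)$ and $f_{\mathsf D}=1+sbx$, with population mean $\bar f$, and $\lambda=f_{\mathsf C}/\bar f$, $\mu=f_{\mathsf D}/\bar f$. The noise must be confined for the fitnesses to stay positive. Here $g=-sc/[1+s(b-c)x]$ is nondecreasing in $x$. Hence (2a) says only that rare defectors have a positive mean growth rate, and (2b) that $s$ can be negative.

Let $\gamma=-\mathbb E\,g(0,\xi_0)>0$. For $i=0,1$, let $\theta_i$ be the unique positive zero of

$$\Lambda_i(\theta)=\lim_{t\to\infty}\frac1t\ln\mathbb E\exp\Big(\theta\int_0^t g(i,\xi_u)\,du\Big),$$

and define

$$\Theta=\theta_0+\theta_1,\qquad \beta=\frac{\Theta}{1+\Theta}.\tag{3}$$

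In the variable $y=\ln[x/(1-x)]$, the replicator equation reads

$$dy/du=g(x,\xi_u).\tag{4}$$

Let $y_t(u)$ be the solution with $y_t(t)=0$, which passes through $x=1/2$ at time $t$. Put

$$A(t)=\int_{-\infty}^t\lambda(0,\xi_u)e^{-y_t(u)}du,\qquad B(t)=\int_t^\infty\lambda(1,\xi_u)e^{y_t(u)}du.\tag{5}$$

By (2a), these integrals are almost surely finite and continuous in $t$. Finally, set

$$J(t)=\frac1{A(t)}+\frac1{B(t)},\qquad V_N=\min_{t\ge0}\,[\gamma t+NJ(t)],\tag{6}$$

and let $t_N$ be the smallest minimizer.

Fix $x_0\in(0,1)$ and start at time $0$ from any deterministic $n_0=n_0(N)$ with $1\le n_0\le x_0N$. Write $P_\xi$ for the law of the population given the history, and $T_{\rm fix}$ for the hitting time of $N$. The quenched CFP is $\phi_N(\xi)=P_\xi(T_{\rm fix}<\infty)$. All limits are taken as $N\to\infty$ with the other parameters fixed.

**Theorem 1.** *Under (2), for almost every history and uniformly in $n_0$,*

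$$-\ln\phi_N(\xi)=(1+o(1))\,V_N=N^{\beta+o(1)}.\tag{7}$$

Formula (6) takes the place of the static action, which is linear in $N$. Its two terms can be read as the cost of avoiding extinction until time $t$ and the cost of a takeover at that time.

A heuristic balance explains the exponent. A favorable spell that carries the population from $n$ cooperators to $n$ defectors arrives once in a time of order $(N/n)^\Theta$. Surviving that long costs a proportional amount in the exponent. IN must also supply the first $n$ cooperators and remove the last $n$ defectors, at a cost of order $n$. The sum $(N/n)^\Theta+n$ is smallest when $n$ is of order $N^\beta$. Since a single spell decides the outcome, the cost remains random at leading order.

**Theorem 2.** *Under (2), there is a constant $K\in(0,\infty)$, independent of $n_0$, such that for every $v>0$,*

$$\mathbb P\big(-\ln\phi_N>vN^\beta\big)\longrightarrow\exp\big(-Kv^{1+\Theta}\big).\tag{8}$$

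*More precisely, $N^{-\beta}(-\ln\phi_N,\ \gamma t_N)$ converges in law to $(\mathcal W,\ \mathcal W\,\mathcal U)$. Here $\mathcal W$ has the Weibull law (8), and $\mathcal U$ is independent of it, with density $\Theta(1-u)^{\Theta-1}$ on $(0,1)$.*

Apart from a scale factor, the game and the noise enter this limit law only through $\Theta$. The minimizer $t_N$ is also observable.

**Theorem 3.** *Under (2), for every $\delta>0$,*

$$P_\xi\big(|T_{\rm fix}-t_N|>\delta N^\beta\ \big|\ T_{\rm fix}<\infty\big)\longrightarrow0\quad\text{in }\mathbb P\text{-probability}.$$

Thus two noninteracting populations that share a history and both reach full cooperation do so at the same date, to leading order. That date grows as a power of $N$.

As an example, take the PD with $\xi=\pm\sigma$, where $\sigma>s_0>0$, switching at rate $1/(2\tau_c)$. The correlation time is $\tau_c$, and a $2\times2$ determinant gives

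$$\theta_0=\frac{s_0}{c\tau_c(\sigma^2-s_0^2)},\qquad\theta_1=\theta_0-\frac{b-c}{c\tau_c}.\tag{9}$$

Condition (2a) is $\theta_1>0$. When it holds, $\beta$ takes every value in $(0,1)$ as $\tau_c$ varies. For $b=1.25$, $c=1$, $s_0=0.01$, $\sigma=0.02$ and $\tau_c=100$, one has $\beta\simeq0.40$.

The method of Ref. [3] identifies the CFP, to leading order, with the inverse mean fixation time of an auxiliary model in which the downward rate at $n_0$ is set to zero. Let $\tau_N(\xi)$ be this mean time in a given history.

**Corollary.** *Under (2), there is $C<\infty$ such that $\mathbb E\phi_N\ge N^{-C}$ and, almost surely, $1/\tau_N(\xi)\ge N^{-C}$ for all large $N$. Hence, in almost every history, both quantities exceed $\phi_N(\xi)$ by a factor $\exp(N^{\beta+o(1)})$.*

This does not contradict the use of the auxiliary model for averaged quantities in Ref. [3]. It shows that the identification fails history by history, where the reflecting boundary lets cooperators wait for a favorable spell at no cost.

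Fixation under fluctuating selection has a long record in population genetics and game theory [4,5,7–9]. Meyer and Shnerb [5] attributed the averaged power law to a lucky run of favorable conditions, and allowed for such runs beyond the diffusion approximation. For prescribed time-dependent selection, Uecker and Hermisson [10] treated beneficial mutants with Kendall's birth-death process [11], which we also use near the boundaries. We know of no earlier determination of the quenched asymptotics for a type that loses on average.

The closest analogue is in random walks in a *spatially* random environment. There, averaged power laws become quenched stretched exponentials [12], exponents of the form $\kappa/(1+\kappa)$ arise from balancing the search for a trap against its use [13], and deep traps form a Poisson process [14]. We borrow this outlook, the Kesten-Goldie theorem [15], and a standard way of counting clusters of extremes [16]. The main additional step is to reduce the nonlinear finite population to the stationary process $J$ with an error of lower order.

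In summary, under (2) EN changes the dependence of the CFP on population size in almost every history, although by much less than the averaged law suggests. Polynomially many populations with independent environments suffice to observe the fixation of cooperation. With a common environment, $\exp(N^{\beta+o(1)})$ are needed.

---

# Supplemental Material for: Fixation of cooperation in a single history of a fluctuating environment

Sections 1 and 2 concern the environment alone and give the law of $V_N$. Sections 3 and 4 treat the population and prove Theorem 1. Sections 5 and 6 prove the remaining statements.

The PD parameters do not occur again. From now on $c,C$ are positive constants that may change from line to line, and $s$ is a time. For $i=0,1$, write $\lambda_i,\mu_i,g_i$ for the values at $x=i$ along the history, and put $\bar g=\max_xg$. Let $S^0_t,S^1_t,\bar S_t$ be the integrals of $g_0,g_1,\bar g$ from $0$ to $t$.

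## 1. Estimates on the environment

We use the following standard properties of our environments.

- They are strong Markov, and their time reversals are of the same type.
- The transition density relative to the stationary law is positive, and for $t\ge1$ it is uniformly within $Ce^{-ct}$ of $1$.
- For continuous $f$, the generator plus $\theta f$ has a principal eigenfunction bounded between positive constants. The eigenvalue is convex in $\theta$ and vanishes at $\theta=0$, where its slope is $\mathbb Ef(\xi_0)$.

For $f=g_i$ this eigenvalue is $\Lambda_i$. The environment stays near $\xi_*$ for a time $t$ with probability at least $ce^{-Ct}$, so (2b) gives $\Lambda_i(\theta)\to\infty$ as $\theta\to\infty$. With (2a), this shows that $\theta_i$ exists and is unique. Taking $f=\bar g$ and small $\theta>0$ gives, for each fixed $q>0$ and some $\gamma'>0$,

$$\mathbb E[\min(1,e^{q\bar S_t})\mid\xi_0]\le Ce^{-ct},\qquad\mathbb P(\bar S_t>-2\gamma't)\le Ce^{-ct}.\tag{S1}$$

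Define

$$W^-_t=\int_{-\infty}^t\lambda_0(u)e^{S^0_t-S^0_u}du,\qquad W^+_t=\int_t^\infty\lambda_1(u)e^{S^1_u-S^1_t}du.$$

They satisfy $\dot W^-=g_0W^-+\lambda_0$ and $-\dot W^+=g_1W^++\lambda_1$. They are bounded below by a positive constant, and so change by at most a bounded factor in unit time.

Lemmas 1–3 are stated for the future. Each has a mirror image for the past, with the same proof, in which $W^-,A,\theta_0,-y$ replace $W^+,B,\theta_1,y$.

**Lemma 1.** *The quantity $w^{\theta_1}\mathbb P(W_0^+>w\mid\xi_0)$ is uniformly bounded. As $w\to\infty$, it converges to a function of $\xi_0$ bounded below by a positive constant.*

*Proof.* Write $\theta=\theta_1$. We use the following form of the Kesten-Goldie theorem [15]. Let $Q,R>0$ satisfy $\mathbb ER^\theta=1$, $\mathbb ER^\theta\ln^+R<\infty$ and $\mathbb EQ^\theta<\infty$, with $\ln R$ nonarithmetic. If $W$ is independent of $(Q,R)$ and has the law of $Q+RW$, then $w^\theta\mathbb P(W>w)$ has a finite positive limit.

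Let $\zeta=\inf\{t\ge1:\xi_t=\xi_*\}$, $R=e^{S^1_\zeta}$ and $Q=\int_0^\zeta\lambda_1e^{S^1_u}du$. Then $W_0^+=Q+RW^+_\zeta$, and $W_\zeta^+$ is independent of $(Q,R)$.

Tilt the law by the martingale $e^{\theta S^1_t}\psi(\xi_t)/\psi(\xi_0)$, where $\psi$ is the principal eigenfunction. The tilted process is an irreducible finite chain or a reflected diffusion with bounded drift. Under it, $\zeta$ has exponential tails, uniformly in $\xi_0$. Consequently, given $\xi_0$,

$$\mathbb ER^\theta=\frac{\psi(\xi_0)}{\psi(\xi_*)},\qquad\mathbb ER^\theta\ln^+R\le C,\qquad\mathbb E[e^{\theta S^1_k};\zeta>k]\le Ce^{-ck}.$$

The last bound gives $\mathbb EQ^\theta\le C$. For $\xi_0=\xi_*$, the support of $\ln R$ contains an interval, as one sees by varying the time spent at or near $\xi_*$. The theorem therefore applies to this initial state. For other initial states, use $W_0^+=Q+RW_\zeta^+$, the moment bounds and dominated convergence. ∎

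For integers $k\le j$, put $\omega_{kj}=\min(1,e^{\bar S_j-\bar S_k})$. For integers $T\ge0$, put

$$A^*_{k,T}=\sum_{j\le k-T}\omega_{jk}W_j^-,\qquad B^*_{k,T}=\sum_{j\ge k+T}\omega_{kj}W_j^+,$$

and omit $T$ when it is zero. The first sum depends on the past of $k$ and the second on its future, so they are independent given $\xi_k$.

**Lemma 2.** *For $w>0$ and $j\ge1$,*

$$\mathbb P(B^*_{0,T}\ge w\mid\xi_0)\le Ce^{-cT}w^{-\theta_1},\tag{S2}$$

$$\mathbb P(B_0^*\ge w,\ B_j^*\ge w\mid\xi_0)\le Cw^{-\theta_1}(e^{-cj}+w^{-\theta_1}).\tag{S3}$$

*The bound (S2) also holds with $\omega$ replaced by $\omega^{1/2}$.*

*Proof.* Condition on the history up to $j$. Lemma 1 and (S1) give $\mathbb P(\omega_{0j}W_j^+\ge w\mid\xi_0)\le Ce^{-cj}w^{-\theta_1}$, and likewise for $\omega^{1/2}$. Sum this over $j\ge T$ at the thresholds $(1-e^{-\delta})e^{-\delta(j-T)}w$, with $\delta$ small. This proves (S2).

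For (S3), cut the integrals defining $W_i^+$, $0\le i<j$, at time $j$. Since $\omega_{0i}e^{S^1_j-S^1_i}\le e^{\bar S_j}$,

$$B_0^*\le X+je^{\bar S_j}W_j^++B^*_{0,j},$$

where $X\le B^*_0$ depends only on the history in $[0,j]$. One of the three terms must be at least $w/3$. For the first, the Markov property and (S2) bound the joint probability by $Cw^{-2\theta_1}$. For the second, $W_j^+\le B_j^*$ and $B_j^*\ge w$ imply $j\omega_{0j}B_j^*\ge w/3$, which has probability at most $Ce^{-cj}w^{-\theta_1}$. The third is covered by (S2). ∎

The next lemma separates the nonlinear part of the dynamics from the linear part.

**Lemma 3.** *Let $t\in[k,k+1]$ and $v\ge t$. Both $B(t)$ and $e^{y_t(v)}W_v^+$ are at most $CB_k^*$. If also $v\ge k+T$, then*

$$|B(t)-e^{y_t(v)}W_v^+|\le Ce^{C(v-t)}+CB^*_{k,T}.\tag{S4}$$

*Proof.* Put $B^v=\int_t^v\lambda_1e^{y_t(u)}du+e^{y_t(v)}W_v^+$. Since $|g-g_1|\le C(1-x)$ and $(1-x)e^y=x$,

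$$\Big|\frac{dB^v}{dv}\Big|=|g-g_1|\,e^{y_t(v)}W_v^+\le C\,x_t(v)W_v^+,\tag{S5}$$

where $x_t$ is the frequency corresponding to $y_t$. Moreover $y_t(v)\le\bar S_v-\bar S_t$, so $x_t(v)\le C\omega_{k\lfloor v\rfloor}$.

We have $B^t=W_t^+$. Also $B^v\to B(t)$ as $v\to\infty$, because $B_k^*<\infty$ and $\bar S_v\to-\infty$. Integrating (S5) from $t$ gives the first assertion. Integrating it from $v$ to $\infty$ gives (S4). ∎

## 2. Statistics of favorable spells

Let $J_k=\min_{[k,k+1]}J$. If $J_k\le\varepsilon$, Lemma 3 gives $A_k^*,B_k^*\ge c/\varepsilon$. Hence, by Lemma 2,

$$\mathbb P(J_0\le\varepsilon)\le C\varepsilon^\Theta,\qquad\mathbb P(J_0\le\varepsilon,\ J_j\le\varepsilon)\le C\varepsilon^\Theta(e^{-cj}+\varepsilon^{\theta_1}).\tag{S6}$$

**Lemma 4.** *There is $a\in(0,\infty)$ such that $\mathbb P(\min_{[0,r]}J\le\varepsilon)\sim ar\varepsilon^\Theta$ whenever the integer $r\to\infty$ and $r\varepsilon^{\theta_1}\to0$.*

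*Proof. Step 1: a lower bound.* Condition on a history in $[-T,T]$ that stays close enough to $\xi_*$ that $g\ge c$. Such histories have positive probability, and for them $y:=y_0(T)\ge cT$. For $v\ge T$ we have $x_0(v)\le Ce^{y/2}\omega_{T\lfloor v\rfloor}^{1/2}$, where $x_0(\cdot)$ is the frequency along $y_0$. So (S5) gives

$$B(0)\ge e^yW_T^+-Ce^{y/2}\sum_{j\ge T}\omega_{Tj}^{1/2}W_j^+.$$

By Lemmas 1 and 2, the conditional probability satisfies

$$\liminf_{w\to\infty}w^{\theta_1}\mathbb P(B(0)\ge w)\ge ce^{\theta_1y}-Ce^{\theta_1y/2}\ge1$$

for a large fixed $T$. The mirror bound holds for $A(0)$, which is conditionally independent of $B(0)$. By Fatou's lemma, $\mathbb P(J_0\le\varepsilon)\ge c\varepsilon^\Theta$ for small $\varepsilon$.

*Step 2: fixed intervals.* We show that $a_\ell=\lim_{\varepsilon\to0}\varepsilon^{-\Theta}\mathbb P(\min_{[0,\ell]}J\le\varepsilon)$ exists for each integer $\ell\ge1$. For $t\in[0,\ell]$, let

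$$J^T(t)=\frac{e^{y_t(-T)}}{W^-_{-T}}+\frac{e^{-y_t(\ell+T)}}{W^+_{\ell+T}}.$$

Given the history in $[-T,\ell+T]$, the numerators are known and the denominators are independent. The event $\min J^T\le\varepsilon$ says that the pair

$$(p,q)=\big(1/(\varepsilon W^-_{-T}),\ 1/(\varepsilon W^+_{\ell+T})\big)$$

lies in a bounded sublevel set of a continuous homogeneous function. By Lemma 1, $\varepsilon^{-\Theta}$ times the law of this pair converges on bounded sets to a multiple of $d(p^{\theta_0})\,d(q^{\theta_1})$. This measure does not charge the boundary of the sublevel set. Dominated convergence gives a limit $a_{\ell,T}$ for $J^T$, and Lemmas 2 and 3 give $a_{\ell,T}\le C\ell$.

If $J(t)$ or $J^T(t)$ is at most $2\varepsilon$, with $t\in[k,k+1]$, then $A_k^*,B_k^*\ge c/\varepsilon$. Fix a small $\delta>0$. Outside an event of probability $C\ell\delta^{-\Theta}e^{-cT}\varepsilon^\Theta$, every such $k$ also has $A^*_{k,T},B^*_{k,T}\le\delta/\varepsilon$. Then (S4) gives $J^T(t)/J(t)=1+O(\delta)$ for small $\varepsilon$.

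The upper and lower limits defining $a_\ell$ are therefore within $C\ell(\delta+\delta^{-\Theta}e^{-cT})$ of $a_{\ell,T}$. Letting $T\to\infty$ and then $\delta\to0$ shows that they agree.

*Step 3: long intervals.* Decomposing according to the last $k$ with $J_k\le\varepsilon$ gives

$$\mathbb P\Big(\min_{[0,r]}J\le\varepsilon\Big)=\sum_{i=0}^{r-1}\mathbb P(J_0\le\varepsilon;\ J_1,\dots,J_i>\varepsilon).$$

After division by $\varepsilon^\Theta$, the term $i=\ell$ tends to $a_{\ell+1}-a_\ell$. These numbers decrease to a limit $a$. By (S6), each term with $\ell\le i<r$ differs from the term $i=\ell$ by at most $C\varepsilon^\Theta(e^{-c\ell}+r\varepsilon^{\theta_1})$. So the sum is $(a+o(1))r\varepsilon^\Theta$.

Finally, apply the second-moment inequality to $\#\{0\le k<\ell:J_k\le\varepsilon\}$. Step 1 and (S6) give $a_\ell\ge c\ell$, so $a>0$. ∎

We now fix the scales

$$z=N^\beta,\qquad H=\lfloor(1-\beta)\ln N\rfloor,\qquad L=H^2,\qquad T^*=H^2e^{\Theta H}.$$

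By (3), $z=(N/z)^\Theta$, and so $z\asymp e^{\Theta H}\asymp Ne^{-H}$. By (S1), the following property fails with probability at most $Ce^{-cL}$, which is summable in $H$.

**(G1)** $\bar S_v-\bar S_u\le-\gamma'(v-u)$ whenever $v-u\ge L$ and $[u,v]$ meets $[0,2T^*]$.

**Proposition 5.** *With $K=a/[\gamma(1+\Theta)]$, the pair $(V_N,\gamma t_N)/z$ converges in law to the limit in Theorem 2. For every $\delta>0$,*

$$\lim_{\delta'\downarrow0}\limsup_{N\to\infty}\mathbb P\Big(\inf_{t\ge0,\ |t-t_N|\ge\delta z}[\gamma t+NJ(t)]\le V_N+\delta'z\Big)=0.\tag{S7}$$

*Almost surely, for all large $N$,*

$$z/H^2\le V_N\le CzH.\tag{S8}$$

*Proof.* Take $r=H^3$ and consider the blocks $[ir,(i+1)r-4L]$ with $0\le ir\le T^*$. Truncate the integrals (5) at distance $L$ from $t$. On (G1), this changes $A$, $B$ and $1/J$ by at most $1$.

The truncated block minima depend on stretches of history separated by $2L$. By the mixing bound, they can be coupled to independent copies with failure probability at most $CT^*e^{-cL}$. By Lemma 4, a block satisfies $N\min J\le qz$ with probability asymptotic to $aq^\Theta r/z$, with or without truncation.

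Hence the points $(ir/z,\ Nz^{-1}\min_{\text{block }i}J)$ converge to a Poisson process on $[0,\infty)^2$ with intensity $a\Theta q^{\Theta-1}dt\,dq$. By (S6), the omitted gaps contribute to any fixed compact set with probability $O(L/r)$.

In the coordinates $v=\gamma t+q$ and $u=\gamma t/v$, the intensity is

$$(a/\gamma)\,v^\Theta dv\ \,\Theta(1-u)^{\Theta-1}du.$$

The sublevel sets of $v$ are compact, and almost surely the smallest $v$ is attained at a single point. This proves the convergence and (S7).

The same coupling shows that, except with probability $Ce^{-cH}$, some $t\le He^{\Theta H}$ has $J(t)\le e^{-H}$. Conversely, $V_N<z/H^2$ requires $J(t)\le Ce^{-H}$ for some $t\le Ce^{\Theta H}/H^2$. By (S6), this has probability $O(H^{-2})$. Both events depend on $N$ only through $H$, so the Borel-Cantelli lemma gives (S8). ∎

## 3. Intrinsic noise in a typical history

Put

$$h=H^{1/3},\qquad D=\lceil h^2\rceil,\qquad L'=H^{10},\qquad w_*=e^{H-3h}.$$

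Thus $\ln H\ll h\ll D\ll H$. Call an integer $k\in[0,2T^*]$ *favorable* if $A_k^*,B_k^*\ge w_*$. Almost surely, for all large $H$, (G1) holds together with the following.

**(G2)** Every favorable $k$ has $A^*_{k,D},B^*_{k,D}<w_*$, and $A^*_{k-j},B^*_{k+j}<w_*$ for $D\le j\le2L'$.

**(G3)** $B_k^*<w_*$ for $0\le k\le2L'$. At most $T^*w_*^{-\theta_0/2}$ integers $k\in[0,2T^*]$ have $A_k^*\ge w_*$.

Indeed, by Lemma 2 and conditional independence, (G2) fails with probability at most

$$CT^*L'w_*^{-\Theta}\big(e^{-cD}+w_*^{-\theta_0}+w_*^{-\theta_1}\big)\le e^{Ch-cD}.$$

By (S2) and Markov's inequality, (G3) fails with probability at most $Ce^{-cH}$. Both bounds are summable. From now on we fix a history for which (G1)–(G3) and (S8) hold eventually, and take $N$ large.

**Lemma 6.** *Let $t\in[0,2T^*]$, let $t-u$ and $v-t$ lie in $[2D,3D]$, and put*

$$\hat J=e^{y_t(u)}/W_u^-+e^{-y_t(v)}/W_v^+.$$

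*If $\min(J(t),\hat J)\le e^{-H+h}$, then $\lfloor t\rfloor$ is favorable and $\hat J=(1+o(1))J(t)$, uniformly in $t,u,v$.*

*Proof.* Lemma 3 gives $A^*_{\lfloor t\rfloor},B^*_{\lfloor t\rfloor}\ge ce^{H-h}\ge w_*$. By (G2), the errors in (S4) and its mirror image are at most $Ce^{CD}+Cw_*=o(e^{H-h})$. ∎

For the population we use the three levels

$$m=\lceil z/H^4\rceil,\qquad m_1=\lceil zH^{12}\rceil,\qquad M=\lceil Ne^{-h}\rceil,$$

and write $Y=\ln[n/(N-n)]$. A probability is *negligible* if it is at most $e^{-czH^2}$. This property survives multiplication by a power of $N$. By (S8), negligible terms do not affect (7), and $m=o(V_N)$. We often use that birth-death chains preserve stochastic order.

*Comparison near the boundaries.* For $n\le M$, the rates per cooperator are within $\eta=Ce^{-h}$ of $\lambda_0,\mu_0$. For $n\ge N-M$, the rates per defector are within $\eta$ of $\lambda_1,\mu_1$. Put $\lambda'=\lambda_i\pm\eta$ and $\mu'=\mu_i\mp\eta$, and consider

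$$\begin{aligned}f&=(1+1/U)^n,&\dot U&=(\lambda'-\mu')U+\lambda'&&(i=0),\\ f&=(1+1/U)^{n-N},&-\dot U&=(\lambda'-\mu')U+\lambda'&&(i=1).\end{aligned}\tag{S9}$$

Substitution shows that $f$ solves the backward equation of the corresponding linear process with rates $\lambda',\mu'$. Also $f$ increases with $n$. So, for our chain in the corresponding boundary region, $f$ is a supermartingale with the upper signs and a submartingale with the lower signs.

In a time window of length at most $L'$, take $U=W^-$ at the start when $i=0$, and $U=W^+$ at the end when $i=1$. Since $\eta L'\to0$, throughout the window we have, respectively,

$$\ln(1+1/U)=(1+o(1))\,p^\mp,\qquad p^\mp:=\ln(1+1/W^\mp)\le C.\tag{S10}$$

We also use Kendall's formula [11]. A linear birth-death process $\tilde n$ with rates $\lambda',\mu'$, started from one individual at time $s$, satisfies

$$P_\xi(\tilde n_u\ge j)=\frac{\exp\int_s^u(\lambda'-\mu')}{1+U_u}\,(1+1/U_u)^{1-j},\qquad j\ge1,\tag{S11}$$

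where $U$ solves the first equation of (S9) with $U_s=0$.

**Lemma 7.** *In any window of length $L'$ in $[0,2T^*]$, and from any initial state, the following hold outside a negligible event.*

*(a) The chain does not stay in $[m,N-m]$ for the whole window.*

*(b) $Y_v-Y_u\le\bar S_v-\bar S_u+1$ whenever the chain stays in $[m_1,N-m_1]$ during $[u,v]$.*

*(c) Suppose $|Y_t|\le H/4$. At all times of the window within $4D$ of $t$, the value of $Y$ is within $e^{-H/9}$ of the solution of (4) through $(t,Y_t)$.*

*(d) Every first passage from $n\le m_1$ to $M$ ends at a time $u$ with $W_u^-\ge e^{H-2h}$. If the chain arrives at $N-M$ at time $v$ and then reaches $N-m_1$ without going below $N-M$, then $W_v^+\ge e^{H-2h}$.*

*In addition, staying in $[m,N-m]$ during a given interval of length $L$ has probability at most $2e^{-cm/L}$.*

*Proof.* Where $\nu=\min(n,N-n)\ge2$, the jumps of $Y$ are $O(1/\nu)$, their rate is $O(\nu)$, and the drift of $Y$ is $g+O(1/\nu)$. Consider the martingale part of $Y$ accumulated while $\nu\ge\ell$, in a window of length $\Delta\ge1$. Its jumps are at most $C/\ell$ and its predictable variation is at most $C\Delta/\ell$.

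By the Bernstein-Freedman inequality [17], if $C\Delta/\ell\le\varepsilon\le1$, then

$$\Big|Y_v-Y_u-\int_u^vg(n_t/N,\xi_t)\,dt\Big|\le\varepsilon$$

on all subintervals where $\nu\ge\ell$, except with probability $2\exp(-c\ell\varepsilon^2/\Delta)$.

Take $(\ell,\varepsilon,\Delta)=(m,1,L)$. The range of $Y$ is $O(H)$, while by (G1) the integral over a time $L$ is at most $-\gamma'H^2$. This proves the last assertion. Iterating it $L'/L$ times gives (a), since $mL'/L^2\ge zH^2$.

The choice $(m_1,1,L')$ gives (b). For (c), take $(Ne^{-H/2},e^{-H/8},L')$. Within time $4D$ of $t$, the value of $Y$ then moves by $O(D)=o(H)$, so it stays in the permitted region. Gronwall's inequality bounds its distance from the solution by $e^{CD-H/8}$.

For (d), apply optional stopping to (S9), with the upper signs and (S10). A passage begun at a given stopping time violates the claim with probability at most

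$$\exp\big(Cm_1-cMe^{-H+2h}\big)\le\exp(-cze^h).$$

Sum over the start of the window and the jump times, whose expected number is at most $CNL'$. ∎

## 4. CFP in a typical history

Let $\hat T$ be the hitting time of $N-m$. We first estimate the cost of waiting, and then the cost of crossing.

**Lemma 8.** *For almost every history, every $\delta>0$ and all large $N$, uniformly in $n_0$ and $0\le s\le T^*$,*

$$P_\xi(n_s\ge1)\ge e^{-(\gamma+\delta)s-m},\qquad P_\xi(n_s\ge1,\ \hat T>s)\le e^{-(\gamma-\delta)s+m}.$$

*Proof.* For the lower bound, use blocks of fixed length $\ell$. Start from one cooperator at the beginning of a block. Since the rates are bounded, the chain can be coupled to agree during the block with the linear process of rates $\lambda_0,\mu_0$, with probability $1-o(1)$ uniformly in the history. The linear process survives with probability at least $e^{-C\ell}$. So the chain survives with at least half the probability given by (S11).

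Here $U\le W^-$. With $j=\lceil s/\ell\rceil$, monotonicity gives

$$\ln P_\xi(n_s\ge1)\ge S^0_{j\ell}-\sum_{i=1}^j\ln(2+2W^-_{i\ell}).$$

The summands are integrable by Lemma 1. For large fixed $\ell$, the ergodic theorem bounds the right side below by $-(\gamma+\delta)s-C(\xi)$. The constant is absorbed by $m$.

For the upper bound, use blocks of length $r=H^3$. Call a block *quiet* if $A_k^*<w_*$ at all its integers, so that $W^-\le Cw_*$ throughout it. Suppose the chain remains in $(0,N-m)$ during a quiet block. Except with probability $2e^{-cm/L}$, it visits $n\le m$ within time $L$. By (S9), the probability that it then reaches $M$ in the block is at most $\exp(Cm-cM/w_*)$, which is negligible.

Below $M$, the process $n_te^{-S^0_t-2\eta t}$ is a supermartingale. So survival below $M$ to the end of the block has probability at most $m\exp(\Delta S^0+CL)$, where $\Delta S^0$ is the increment over the block. Since $|\Delta S^0|\le Cr\ll m/L$, the three contributions total at most $\exp(\Delta S^0+CL)$.

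For every other block, including the last incomplete one, use the trivial bound $1\le\exp(\Delta S^0+Cr)$. By (G3), the product over blocks is at most

$$\exp\big[S^0_s+Cs/H+Cr(1+T^*w_*^{-\theta_0/2})\big].$$

The last term is $o(m)$, and $S^0_s\le-(\gamma-\delta/2)s+C(\xi)$ by the ergodic theorem. ∎

**Lemma 9.** *Let $\chi_s$ be the probability of reaching $N-m$ before $m$, starting from $m+1$ at time $s$. Uniformly in $0\le s\le T^*$, and up to a negligible term,*

$$\chi_s\le\exp\Big[Cm-(1-o(1))\,N\min_{[s,s+L']}J\Big].$$

*Proof.* Consider a successful path that satisfies Lemma 7 in $[s,s+L']$. By (a), it ends in this window.

Take its first visit to $N-m_1$ and its last visit to $m_1$ before that. Between these visits, let $u$ be the first arrival at $M$ and $v$ the last arrival at $N-M$. By (b) and (d),

$$\bar S_v\ge\bar S_u,\qquad W_u^-,\,W_v^+\ge e^{H-2h}.$$

With $k=\lfloor u\rfloor$, this gives $W_k^-\ge w_*$ and $\omega_{k\lfloor v\rfloor}W^+_{\lfloor v\rfloor}\ge w_*$. So $k$ is favorable, and (G2) forces $v<k+D$.

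Now apply (d) to the first arrival of the *whole* path at $M$, and to its last arrival at $N-M$. By (G2), the former occurs after $k-D$ and the latter before $k+D$. The path is therefore in the lower boundary region before $k-D$, and in the upper one after $k+D$.

Choose $t\in[u,v]$ with $n_t=\lfloor N/2\rfloor$, and set $u'=k-2D$ and $v'=k+3D$. By (c), $|Y|=O(D)$ within time $4D$ of $t$. So the path starts before $u'$ and ends after $v'$. Also by (c),

$$i:=n_{u'}\sim Ne^{y_t(u')},\qquad j:=N-n_{v'}\sim Ne^{-y_t(v')},$$

and both numbers are at least $Ne^{-CD}$.

Put $E=ip^-_{u'}+jp^+_{v'}$. If $E\le zH^2$, then $p^-_{u'},p^+_{v'}\to0$. In that case $E\sim N\hat J$, with $\hat J$ formed at $u',v'$, and Lemma 6 gives $E\sim NJ(t)$. In every case, therefore,

$$E\ge\min\Big\{zH^2,\ (1-o(1))N\min_{[s,s+L']}J\Big\}.\tag{S12}$$

Finally, fix a triple $(k,i,j)$ satisfying (S12), so that $u',v'$ are deterministic. By (S9) and (S10), the probability of staying below $M$ until $u'$ and being at $i$ then is at most $\exp[Cm-(1-o(1))ip^-_{u'}]$. From $N-j$ at time $v'$, the probability of reaching $N-m$ within the window and the upper region is at most $\exp[Cm-(1-o(1))jp^+_{v'}]$.

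These bounds multiply by the Markov property. There are at most $CL'N^2$ triples, and this factor is absorbed in $e^{Cm}$. ∎

*Proof of Theorem 1: upper bound on $\phi_N$.* By Lemma 8, the event $T^*<\hat T<\infty$ is negligible. Reaching $N-m$ without visiting $m$ is also negligible, by Lemma 7(a,d) and (G3), since $n_0<N-M$.

Every other path reaching $N-m$ has a last jump $m\to m+1$ before $\hat T$. The probability that this jump occurs in a set $I\subset[0,T^*]$ is at most

$$\int_ICN\,P_\xi(n_s\ge1,\ \hat T>s)\,\chi_s\,ds.$$

Apply Lemmas 8 and 9, letting $\delta\to0$ slowly and using $L'=o(m)$. Up to a negligible term, the integral is at most

$$\exp\Big[Cm-(1-o(1))\inf_{t\in I+[0,L']}\{\gamma t+NJ(t)\}\Big].\tag{S13}$$

Taking $I=[0,T^*]$ yields

$$\phi_N\le P_\xi(\hat T<\infty)\le e^{-(1-o(1))V_N}.\tag{S14}$$

*Lower bound on $\phi_N$.* Put $t=t_N$. By (S8), $t\le T^*$ and $J(t)\le CHe^{-H}$. By Lemma 6, $\lfloor t\rfloor$ is favorable, so $t>2L'$ by (G3). Set

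$$s=t-2L,\qquad u=t-2D,\qquad v=t+2D,\qquad s'=t+2L,$$

$$i=\lceil Nx_t(u)\rceil,\qquad j=\lfloor(1+1/H)N(1-x_t(v))\rfloor.$$

By (G2), $W^-\le Cw_*$ on $[s,u]$ and $W^+\le Cw_*$ on $[v,s']$. Together with $\hat J\sim J(t)$ and $|y_t|\le CD$ on $[u,v]$, this gives

$$i,j=o(M),\qquad W_u^-,W_v^+\ge e^{H/2},\qquad \frac i{W_u^-}+\frac j{W_v^+}\sim NJ(t).\tag{S15}$$

We bound four successive probabilities.

1. The cooperators survive until $s$ with probability at least $e^{-(\gamma+\delta)t-m}$, by Lemma 8.

2. From one cooperator at time $s$, the chain dominates the linear process with the lower signs until the latter exceeds $M$. In (S11) we have $U\le W^-\le Cw_*$. Thus the linear process exceeds $M$ before $u$ with probability at most $CML\,e^{-cM/w_*}$, which is negligible. By (G1), (S15) and $\eta L\to0$, we have $U_u\sim W_u^-$. So $n_u\ge i$ with probability at least $\exp[-CL-(1+o(1))i/W_u^-]$.

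3. From $i$ cooperators at time $u$, Lemma 7(c) gives $Y_v=y_t(v)+o(1/H)$ with probability at least $1/2$. On this event $N-n_v\le j$.

4. From $j$ defectors at time $v$, use the second function in (S9), with the lower signs and $U_{s'}=0$. Its terminal value is the indicator of $n=N$. As in step 2, $U\le Cw_*$ and $U_v\sim W_v^+$. Stop the submartingale at $s'$ or on reaching $N-M$. The probability of fixation by $s'$ is then at least $(1+1/U_v)^{-j}-e^{-cM/w_*}$. This is at least $\frac12\exp[-(1+o(1))j/W_v^+]$.

By monotonicity and the Markov property, these bounds multiply. Since $\delta$ is arbitrary, (S15) gives $\phi_N\ge e^{-(1+o(1))V_N}$. Together with (S14) and (S8), this proves Theorem 1. ∎

## 5. Limit law and date of fixation

Theorem 2 follows from Theorem 1 and Proposition 5.

*Proof of Theorem 3.* By Proposition 5, with $\mathbb P$-probability arbitrarily close to one, $V_N\le C'z$ and the infimum in (S7) exceeds $V_N+\delta'z$, for suitable constants $C',\delta'>0$. On this event, $\phi_N=e^{-V_N+o(z)}$.

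Apply (S13) with $I=\{s\in[0,T^*]:|s-t_N|\ge2\delta z\}$. The resulting bound is $e^{-V_N-\delta'z+o(z)}=o(\phi_N)$. Crossings longer than $L'$ are negligible by Lemma 7(a). Hence, conditionally on fixation, $|\hat T-t_N|\le3\delta z$ with probability tending to one.

It remains to bound $T_{\rm fix}-\hat T$. Let $d=N-n$ and $F(n)=n/(d+1)$. For $0<n<N$, the generator of (1) sends $F$ to

$$\Big(1+\frac1N\Big)\Big(g+\frac{2\mu}{d+2}\Big)F\le\Big(\bar g+\frac Cd\Big)F.$$

Thus $F(n_t)\exp(-\bar S_t-\int_0^tC/d)$ is a supermartingale until absorption. Before absorption, $1/N\le F\le N$.

Choose constants $d_0,\delta_0>0$ with $C(\delta_0+1/d_0)\le\gamma'/2$. Start at any time in $[0,T^*]$, and suppose the chain remains unabsorbed for a further time $\Delta\ge L$. By (G1), the probability that it does so while spending at most $\delta_0\Delta$ in $\{d\le d_0\}$ is at most $N^2e^{-\gamma'\Delta/2}$. The probability that it spends longer there is at most $Ce^{-c\Delta}$, because from that set it fixates within unit time with probability at least $c$.

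Take $\Delta=\delta z$. The strong Markov property and (S14) give

$$P_\xi(\hat T\le T^*,\ \hat T+\delta z<T_{\rm fix}<\infty)\le e^{-V_N-c\delta z+o(z)}=o(\phi_N).$$

Since $\delta$ is arbitrary, the theorem follows. ∎

## 6. Averaged CFP and the auxiliary model

*Proof of the Corollary.* Suppose first that $g\ge c$ at all times. The jumps of $n$ then have a uniform upward bias. So fixation from $n\ge1$ has probability bounded below, and each level is visited a bounded expected number of times. The mean holding time at $n$ is at most $C/\min(n,N-n)$. Therefore fixation occurs within a time $C\ln N$ with probability bounded below.

From any initial state, the environment enters a neighborhood of $\xi_*$ where $g\ge c$ by time $1$, and stays there for a time $C\ln N$, with probability at least $N^{-C'}$. The cooperators survive the first unit of time with probability bounded below. This proves $\mathbb E\phi_N\ge N^{-C}$.

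The auxiliary chain dominates the original chain and never becomes extinct, so it can repeat this attempt indefinitely. Hence $\mathbb E\tau_N\le N^C$. Markov's inequality and the Borel-Cantelli lemma give $\tau_N\le N^{C+2}$ for all large $N$, almost surely. Since also $\mathbb E\phi_N\le1$ and $\tau_N\ge c/N$, the last assertion follows from Theorem 1. ∎
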